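# Neural Tangent Kernel Analysis of Deep Narrow Networks with Inexact Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely deep narrow networks are known to be trainable from an initialization built out of exact identity blocks. We ask how much of this exactness is necessary when the initialization scheme and the depth are chosen freely, but every weight matrix then receives Gaussian noise of relative size $\varepsilon$. The answer depends on the number of outputs. On $N$ data points, the smallest achievable logarithm of the condition number of the neural tangent kernel is of order $1$ for one output, $1+\varepsilon\sqrt N$ for two, and $1+\varepsilon^2N$ for three or more, up to factors polynomial in the width and $\log N$. The lower bounds hold for every dataset, activation function and depth, and ReLU networks attain them on the Boolean cube. With one output, even adversarial perturbations of a fixed relative size can be tolerated.

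## 1 Introduction

Wide neural networks can be trained from completely random weights, and the neural tangent kernel (NTK) explains why. Lee, Choi, Ryu and No (2022) showed that depth can take over the role of width. They initialize a narrow ReLU multilayer perceptron (MLP) so that identity blocks carry the input and the output through the layers, and they prove that it trains like a kernel method in the infinite-depth limit.

Their scheme, however, prescribes exact zeros and ones in every layer, and they name its distance from practical initializations as a limitation. It is not clear whether this is a feature of one construction or a necessary cost of replacing width by depth. Nonlinear layers can correct errors, so a better scheme might tolerate a fixed amount of noise, as wide networks do.

In this work, we determine how well the best possible scheme can do. With two or more outputs, no scheme keeps the NTK on $N$ points polynomially conditioned once the noise exceeds roughly $N^{-1/2}$. Beyond that threshold, two outputs and three outputs obey different laws. With one output, a polynomially conditioned NTK survives noise of constant size.

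### 1.1 Prior works

The expressive power of deep narrow networks is well studied (Kidger & Lyons, 2020; Kim et al., 2024). Their training in the infinite-depth limit was analyzed by Lee et al. (2022) and, for residual networks, by Chizat (2025). Both analyses rely on an exact identity path. For centered Gaussian weights and fixed depth, the scalar NTK is well conditioned given one layer of width about $N$ (Nguyen et al., 2021) or layers of width about $\sqrt N$ (Bombari et al., 2022).

The degeneration of gradients and ranks with depth has been studied for particular weight distributions (Hanin & Nica, 2020; Daneshmand et al., 2020) and for gates independent of the weights (Haas et al., 2026). These results do not restrict what a carefully designed initialization can achieve. We instead perturb an arbitrary initialization, in the spirit of smoothed analysis (Spielman & Teng, 2004).

The closest mathematical results are non-stationary versions of Furstenberg's theorem (Furstenberg, 1963; Goldsheid, 2022; Gorodetski & Kleptsyn, 2022). In particular, Bednarski, DeWitt and Quas (2025) showed that adding independent noise of size $\varepsilon$ to any $n$ bounded matrices separates the log singular values of their product by at least order $\varepsilon^2n$. This covers linear networks. In a nonlinear network the gates depend on the noise, and we show that they can reduce the first gap to about $\varepsilon\sqrt n$, but no further.

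### 1.2 Contribution

We prove lower bounds on the condition number of the NTK that hold for every noisy initialization scheme, and we give matching constructions. To our knowledge, no such bounds were previously available for nonlinear networks with arbitrary mean weights. One consequence is that, with two or more outputs, the limiting kernel of Lee et al. (2022) cannot be obtained at any fixed width unless the noise vanishes.

The main technical step is an anti-concentration inequality for products of independent isometries of the hyperbolic plane. It is a non-commutative relative of the Kolmogorov–Rogozin inequality (Rogozin, 1961), and it applies even when the Lyapunov exponents coincide.

## 2 Preliminaries and notation

Write $\|\cdot\|$ for the Euclidean and operator norms and TV for total variation distance. For a positive semidefinite matrix $S$, let $\kappa(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$, with $\kappa(S)=\infty$ if $S$ is singular.

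An MLP with $d$ inputs, $m$ outputs and depth $L$ is given by
$$h^0=x,\qquad f^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(f^l),\qquad f_\theta=f^L .$$
It has width $w$ if every layer, including the input and the output, has at most $w$ coordinates. All weights and biases are trainable. Derivatives are computed by backpropagation, with $\dot\sigma(0)=0$ for ReLU.

**Neural tangent kernel.** Following Jacot et al. (2018), let
$$\Theta(x,x')=\partial_\theta f_\theta(x)\,\partial_\theta f_\theta(x')^\intercal$$
at initialization. Given inputs $x_1,\dots,x_N$, write $\Theta$ for the $mN\times mN$ matrix with blocks $\Theta(x_i,x_j)$. Its condition number is unaffected by scaling the kernel or the learning rate.

**Kernel gradient descent.** In the kernel regime, gradient descent on the quadratic loss with step size $\eta$ has residuals
$$r_t=(I-\eta\Theta)^tr_0 .$$
If no pre-activation vanishes on the data, this is the limit as $\alpha\to\infty$ of training the centered network $\alpha(f_\theta-f_{\theta(0)})$ with step size $\eta/\alpha^2$ (Chizat et al., 2019). The number of steps needed to halve every initial residual is of order $\kappa(\Theta)$. We therefore use $\kappa(\Theta)$ to measure trainability.

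## 3 NTK analysis of arbitrary noisy initializations

### 3.1 Initialization

An initialization is **$\varepsilon$-noisy** if
$$W^l=\bar W^l+\varsigma_lG^l,\qquad \varsigma_l>0,\qquad \varsigma_l\ge\varepsilon\|\bar W^l\|,\qquad 1\le l\le L,$$
where the $G^l$ are independent matrices with independent standard Gaussian entries.

The *scheme* $(\bar W^l,b^l,\varsigma_l)_{l\le L}$ is otherwise arbitrary. It may be random, correlated across layers and dependent on the inputs, provided that it is independent of the $G^l$. Noise in the biases is allowed but not required. Centered Gaussian initializations are $\varepsilon$-noisy for every $\varepsilon$.

### 3.2 Collapse of the spectrum

Let $\mathcal N(K)$ be the number of eigenvalues of $\Theta$ that exceed $e^{-K}\lambda_{\max}(\Theta)$, and set
$$\Lambda=\frac{N}{w^2(w+\varepsilon^{-2})}.$$
Theorem 1 says that only about one eigenvalue per data point survives at the scale $e^{-\sqrt\Lambda}$, and only about two at the scale $e^{-\Lambda}$. The depth does not appear in the bounds.

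**Theorem 1 (Spectral collapse).** *Consider any $\varepsilon$-noisy initialization of an MLP of width $w$, with any depth, any inputs and any measurable $\sigma,\dot\sigma$. Let $K\ge1$ and $0<\gamma<1$. There are $C,c>0$, depending only on $m$ and $\gamma$, such that*

*(a) if $m\ge2$, then $\Pr[\mathcal N(K)>(1+\gamma)N]\le C(K^2/\Lambda)^{1/4}$;*

*(b) if $m\ge3$, then $\Pr[\mathcal N(K)>(2+\gamma)N]\le Ce^{K-c\Lambda}$.*

If $\kappa(\Theta)<e^K$, then $\mathcal N(K)=mN$. Hence, for large $\Lambda$, $\log\kappa(\Theta)$ is typically at least of order $\sqrt\Lambda$ for two outputs and of order $\Lambda$ for three or more.

The collapse affects typical labels too. Suppose $\mathcal N(K)\le(1+\gamma)N$, $\eta\le1/\lambda_{\max}(\Theta)$, and $r_0$ is standard Gaussian. For $t\le\gamma e^K$, the expectation of $\|r_t\|^2$ over $r_0$ is still at least $(1-2\gamma)(m-1-\gamma)N$, compared with $mN$ initially.

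The infinite-depth kernel of Lee et al. (2022), defined on positive inputs, is
$$\tilde\Theta^\infty(x,x')=\big(x^\intercal x'+1+\mathbb E[\sigma(g(x))\sigma(g(x'))]\big)I_m .$$
Here $\sigma$ is ReLU and $g$ is a centered Gaussian process with covariance $\rho^2x^\intercal x'/d+\beta^2$, where $\rho,\beta>0$.

**Corollary 2 (Exactness is necessary).** *Let $m\ge2$ and fix the width. If the suitably scaled NTKs of $\varepsilon_L$-noisy initializations of depth $L$ converge pointwise in probability to $\tilde\Theta^\infty$, then $\varepsilon_L\to0$.*

### 3.3 Proof outline

On a given input, the forward pass sees $G^l$ only through the vector $G^lh^{l-1}$. The network cannot correct the rest of the noise, but the rest still enters the backward pass.

We follow $k$ output coordinates backward through the last $n$ layers. After suitable conditioning, their Jacobian is a product of independent $k\times k$ matrices, each uncertain in $k-1$ directions. For $k=2$, this produces at least the spreading of a random walk. For $k=3$, the uncertain directions generate non-commuting perturbations, and the spreading is linear in $n$.

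Consequently, all earlier layers together can effectively move each prediction in at most $k-1$ directions. Taking $n$ to be a small multiple of $N/w^2$ leaves too few parameters in the last $n$ layers to supply the others. The details are in Appendices B and C.

## 4 NTK analysis of noise-tolerant initializations

From now on, $\sigma$ is ReLU.

### 4.1 One output

Theorem 3 shows that the assumption $m\ge2$ is essential. With one output, the tolerance need not shrink with the depth or with the number of data points.

**Theorem 3 (Constant tolerance).** *There is an absolute constant $C$ with the following property. For every $0<\delta\le1/2$ there are $M>0$ and a nominal scalar-output MLP of depth at most $\delta^{-C}$, with at most two neurons per hidden layer, such that $\kappa(\Theta)\le\delta^{-C}$ whenever*

1. *$\|x_i\|\le1/\delta$ for all $i$, and $W^1=M\omega^\intercal$, where the numbers $\omega^\intercal x_i$ lie in $[-1,1]$ and are pairwise at least $\delta$ apart;*
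2. *every other weight or bias $p$ satisfies $|p-\bar p|\le10^{-3}(1+|\bar p|)$, where $\bar p$ is its nominal value.*

*All nominal weight matrices after the first layer have norm at most $2$.*

To apply this to Gaussian noise, let $N\ge2$, and suppose the inputs have norms at most $1/\delta_0$ and pairwise distances at least $\delta_0$, where $\delta_0\le1$. Take
$$\delta=\delta_0^2N^{-4},\qquad \bar W^1=0,\qquad \varsigma_1=M\delta_0/N,\qquad \varsigma_l=2\varepsilon\quad(l\ge2).$$
Then $\Pr[|\omega^\intercal x_i|>1]\le N^{-2}$, and $\Pr[|\omega^\intercal(x_i-x_j)|<\delta]\le N^{-3}$ for $i\ne j$. If $\varepsilon\le c/\sqrt{\log(N/\delta_0)}$, a union bound over the weights shows that condition 2 fails with probability at most $1/N$. Hence
$$\Pr\big[\kappa(\Theta)\le(N/\delta_0)^{4C}\big]\ge1-3/N. \tag{1}$$

### 4.2 Several outputs

Theorem 4 shows that both rates in Theorem 1 are attained at width of order $d+m$.

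**Theorem 4 (Matching initializations).** *Let $m\ge2$, let $x_1,\dots,x_N\in\{0,1\}^d$ be distinct, and let $0<\varepsilon\le cd^{-7/2}$. There is an $\varepsilon$-noisy initialization of width $2d+m+5$ and depth $2N+2$ such that, with probability at least $1-2^{-d}$,*
$$\log\kappa(\Theta)\le\begin{cases}C\,(d+d^{5/2}\varepsilon\sqrt N),&m=2,\\ C\,(d+d^{5}\varepsilon^2N),&m\ge3.\end{cases}$$
*The constants $C,c>0$ depend only on $m$.*

In this range, $\Lambda\ge\varepsilon^2N/(2w^2)$. Theorem 1, the bound (1) and Theorem 4 therefore combine as follows.

**Corollary 5 (Optimal condition number).** *Fix $m$, and let the inputs be all $N=2^d$ points of $\{0,1\}^d$, with $d\ge3$. Let $\varepsilon\le cd^{-7/2}$. Take the infimum of the median of $1+\log\kappa(\Theta)$ over all depths and all $\varepsilon$-noisy initializations of width $2d+m+5$. Up to factors polynomial in $d$, it equals*

| $m=1$ | $m=2$ | $m\ge3$ |
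|:-:|:-:|:-:|
| $1$ | $1+\varepsilon\sqrt N$ | $1+\varepsilon^2N$ |

### 4.3 Proof outline

Theorem 3 stores the input in the amplitude of one neuron. A gain error multiplies all amplitudes by the same factor, so it preserves their ratios and logarithmic derivatives. This is the homogeneity that also underlies the balancedness of ReLU layers (Du et al., 2018). We spread the log amplitudes until each data point has parameters of its own, and then compress them until all points have comparable gradients.

Theorem 4 keeps each input in digital form and restores its bits in every block, an idea going back to von Neumann (1956). At its own block, the input switches to an analog state that is carried to the output. For two outputs, we keep this state inside a cone by reflections and tune both of its Lyapunov exponents to zero. The details are in Appendices D and E.

## 5 Conclusion

This work determines how precisely a deep narrow network must be initialized to be trainable in the kernel regime. With two or more outputs, the critical noise level is $N^{-1/2}$ up to factors polynomial in the width and $\log N$. With one output, constant relative precision suffices.

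The results have two limitations. First, they concern the NTK at initialization, so they do not exclude that training outside the kernel regime repairs the noise. Second, the constructions are existence proofs and say nothing about generalization. In particular, Theorem 3 has a large exponent and uses very large activations.

---

## A Preliminaries

Let $\mathcal P_k$ be the set of positive definite $k\times k$ matrices of determinant one. The group $GL_k$ acts on it by
$$g\cdot Z=gZg^\intercal/|\det g|^{2/k}.$$
With the invariant metric $\operatorname{dist}(Z,Z')=\log\lambda_{\max}(Z^{-1}Z')$, the space $\mathcal P_2$ is the hyperbolic plane, and $\kappa(Z)=e^{2\operatorname{dist}(I,Z)}$.

**Lemma 6 (Faraut & Harzallah, 1974).** *The metric of the real hyperbolic plane is of negative type. Equivalently, $e^{-\operatorname{dist}(Z,Z')/K}$ is a positive semidefinite kernel for every $K>0$.*

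We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Azuma's inequality. The latter says that a martingale with increments bounded by $c_1,\dots,c_n$ ends farther than $t$ from its start with probability at most $2\exp(-t^2/(2\sum_j c_j^2))$.

## B Proof of Theorem 1 and Corollary 2

Let $k\in\{2,3\}$, and let $1/\tau$ be a positive integer. For a unit vector $a\in\mathbb R^k$, define the dilation
$$H_a=I+(e^\tau-1)aa^\intercal .$$
For a probability measure $\mu$ on $GL_k$, let $H_a\mu$ be its image under left multiplication by $H_a$. Call $\mu$ *spread* if $\mathrm{TV}(\mu,H_a\mu)\le1/2$ holds for some $a$ when $k=2$, and for two vectors $a$ at angle $\pi/4$ when $k=3$.

**Lemma 7.** *Let $g_1,\dots,g_n\in GL_k$ be independent, and suppose at least $n'>0$ of them have spread laws. Let $S_0$ be a fixed positive definite matrix, and put $S=gS_0g^\intercal$ with $g=g_n\cdots g_1$. For $K\ge1$,*
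$$\Pr[\kappa(S)\le e^K]\le\begin{cases}C\big(K^2/(\tau^2n')\big)^{1/4},&k=2,\\ Ce^{K-c\tau^2n'},&k=3,\end{cases}\tag{2}$$
*where $C,c>0$ are absolute constants.*

Lemma 7 is proved in Appendix C. We first use it to treat a single input.

### B.1 Collapse on one input

For $1\le n<L$, write $\Theta=\Theta_{\le}+\Theta_{>}$, where $\Theta_>$ is the contribution of the parameters in the last $n$ layers. Set
$$\tau=1/\big\lceil4\sqrt{2w+\varepsilon^{-2}}\,\big\rceil .$$

**Proposition 1.** *Fix an input $x$, and let $S$ be a given $k\times k$ principal submatrix of $\Theta_\le(x,x)$. Then (2) holds with $n'=n$, after changing the absolute constants.*

*Proof.* Let $l_0=L-n$. Condition throughout on the scheme and on the first $l_0$ layers.

**Conditioning on the forward pass.** We use Gaussian conditioning as in Bolthausen (2014). For $l>l_0$, choose an orthogonal matrix $O_l$, measurably in $h^{l-1}$, such that $h^{l-1}$ is a multiple of its first column $u_l$. Since $O_l$ depends only on earlier layers, the matrices $G^lO_l$ are again independent and standard Gaussian. The forward pass depends only on their first columns.

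Condition also on these columns. Then $u_l$, $W^lu_l$ and $D^{l-1}=\operatorname{diag}(\dot\sigma(f^{l-1}))$ are fixed, and the matrices $W^l$ are independent. With $P_l=I-u_lu_l^\intercal$,
$$W^lP_l\ \overset{d}{=}\ \bar W^lP_l+\varsigma_l\tilde G^lP_l, \tag{3}$$
where $\tilde G^l$ is standard Gaussian.

Now $\det S$ is a polynomial in the remaining Gaussian variables. If it vanishes identically, then $\kappa(S)=\infty$ and there is nothing to prove. We may therefore assume that it is almost surely nonzero.

**Factoring the backward pass.** Let $J^l$ be the Jacobian of the $k$ chosen outputs with respect to $f^l$, and let $\Theta^{l_0}$ be the NTK of $f^{l_0}$. Then
$$J^{l-1}=J^lW^lD^{l-1},\qquad S=J^{l_0}\Theta^{l_0}(x,x)(J^{l_0})^\intercal .$$
In particular, every $J^l$ with $l\ge l_0$ has rank $k$.

Put $Q_L=J^L$. Recursively, let the rows of $Q_{l-1}$ be an orthonormal basis of the row space of $Q_lW^lD^{l-1}$, chosen as a measurable function of that space. Define $g_l\in GL_k$ by
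$$Q_lW^lD^{l-1}=g_lQ_{l-1}.$$
Then $S=gS_0g^\intercal$, where
$$g=g_L\cdots g_{l_0+1},\qquad S_0=Q_{l_0}\Theta^{l_0}(x,x)Q_{l_0}^\intercal .$$
The pair $(g_l,Q_{l-1})$ is a function of $Q_l$ and $W^l$, and $W^l$ is independent of all later layers. Hence, given all the $Q_l$, the matrix $S_0$ is fixed and the $g_l$ are independent. The conditional law $\mu_l$ of $g_l$ depends only on $(Q_l,Q_{l-1})$.

**Many laws are spread.** Fix $Q_L,\dots,Q_l$, and let $a$ be a unit vector orthogonal to the fixed vector $Q_lW^lu_l$. By (3), the row $a^\intercal Q_lW^l$ is an isotropic Gaussian vector in $u_l^\perp$. It has variance $\varsigma_l^2$ in each direction and mean of norm at most $\varsigma_l/\varepsilon$. It is independent of $(I-aa^\intercal)Q_lW^l$.

Multiplication by $H_a$ scales this row by $e^\tau$ and fixes the rest. The KL divergence from the law of $Q_lW^l$ to that of $H_aQ_lW^l$ is therefore at most
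$$\frac w2\,(e^{-2\tau}-1+2\tau)+\frac{(1-e^{-\tau})^2}{2\varepsilon^2}\le\frac{\tau^2(2w+\varepsilon^{-2})}2\le\frac1{32}.$$
By Pinsker's inequality, their TV distance is at most $1/8$.

The multiplication leaves $Q_{l-1}$ unchanged and replaces $g_l$ by $H_ag_l$. It follows that
$$\mathbb E\big[\mathrm{TV}(\mu_l,H_a\mu_l)\mid Q_L,\dots,Q_l\big]\le1/8 .$$
For $k=2$ there is an admissible $a$, and for $k=3$ there are two at angle $\pi/4$. By Markov's inequality, $\mu_l$ is spread with conditional probability at least $1/2$.

The number of spread laws thus stochastically dominates a $\mathrm{Binomial}(n,1/2)$ variable, so it is at least $n/4$ except with probability $e^{-n/8}$. Apply Lemma 7 conditionally on the $Q_l$. Since $\tau\le1\le K$, the term $e^{-n/8}$ is absorbed into (2). ∎

### B.2 Proof of Theorem 1

Take $k=2$ for (a) and $k=3$ for (b), and let $n=\lfloor\gamma N/(6w^2)\rfloor$. If $n=0$, then $\Lambda\le6/\gamma$ and the bounds hold for large $C$. Any $n$ layers have at most $2w^2n\le\gamma N/3$ parameters, so the case $L\le n$ follows by counting rank. In the remaining case,
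$$\operatorname{rank}\Theta_>\le\gamma N/3,\qquad \tau^2n\ge c\gamma\Lambda .$$

Let $K'=K+\log(3m^4/\gamma)$. Call $x_i$ *collapsed* if every $k\times k$ principal submatrix of $\Theta_\le(x_i,x_i)$ has condition number greater than $e^{K'}$.

For a collapsed point, let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Theta_\le(x_i,x_i)$. By interlacing, each principal minor of order $k$ is at most $\lambda_1\cdots\lambda_{k-1}\cdot e^{-K'}\lambda_1$. The sum of these minors is at least $\lambda_1\cdots\lambda_k$. Hence
$$\lambda_k\le m^3e^{-K'}\lambda_{\max}(\Theta).$$

Let $V\subset\mathbb R^{mN}$ be the direct sum, over collapsed points, of the spans of the eigenvectors for $\lambda_k,\dots,\lambda_m$. The compression of $\Theta_\le$ to $V$ has trace at most
$$Nm^4e^{-K'}\lambda_{\max}(\Theta)=\frac{\gamma N}3\,e^{-K}\lambda_{\max}(\Theta).$$
So at most $\gamma N/3$ of its eigenvalues exceed $e^{-K}\lambda_{\max}(\Theta)$.

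Remove the corresponding eigenvectors from $V$ and intersect with $\ker\Theta_>$. On the resulting subspace, the Rayleigh quotient of $\Theta$ is at most $e^{-K}\lambda_{\max}(\Theta)$. If $B$ points are not collapsed, the min-max principle gives
$$\mathcal N(K)\le(k-1)N+mB+2\gamma N/3 .$$

Let $p$ be the bound of Proposition 1 at $K'$. Then $\mathbb EB\le m^3pN$, so
$$\Pr[\mathcal N(K)>(k-1+\gamma)N]\le\Pr[B>\gamma N/(3m)]\le3m^4p/\gamma .$$
Substituting $\tau^2n\ge c\gamma\Lambda$ proves both parts. ∎

### B.3 Proof of Corollary 2

Take $x_i=t_i\mathbb 1_d$ with $t_i=1+i/N$. Then $g(x_i)=ut_i+v$ for independent nondegenerate Gaussians $u,v$. For $a\in\mathbb R^N$, put $F(s)=\sum_ia_i\sigma(t_i-s)$.

The density of $(u,-v/u)$ is bounded below on $[1,2]\times[1,3]$. Hence the quadratic form of the scalar factor of $\tilde\Theta^\infty$ at $a$ is at least $c\int_1^3F^2$.

The function $F$ is linear between consecutive points $t_0,\dots,t_{N+1}$, and
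$$a_i=N\big(F(t_{i-1})-2F(t_i)+F(t_{i+1})\big).$$
Therefore
$$\|a\|^2\le16N^2\sum_{j=0}^{N+1}F(t_j)^2\le96N^3\int_1^3F^2 .$$
The largest eigenvalue is $O(N)$, so the limiting Gram matrix has condition number at most $C_0N^4$.

Suppose $\varepsilon_L\ge\varepsilon>0$ along a subsequence. For fixed $N$, convergence in probability gives $\Pr[\kappa(\Theta)<2C_0N^4]\to1$. Theorem 1(a) bounds this probability by $O((\log^2N/N)^{1/4})$, uniformly along the subsequence. This is a contradiction for large $N$. ∎

## C Proof of Lemma 7

In both cases we choose a unitary representation $\pi$ of $GL_k$ and unit vectors $\xi_Z$, $Z\in\mathcal P_k$, with $\pi(g)\xi_Z=\xi_{g\cdot Z}$ and positive inner products. Normalize $\det S_0=1$, let $\mu_l$ be the law of $g_l$, and put
$$\phi_0=\xi_{S_0},\qquad \phi_l=\int\pi(g)\phi_{l-1}\,d\mu_l(g)=\mathbb E\,\xi_{(g_l\cdots g_1)\cdot S_0}.$$

**One step.** The variance identity gives
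$$\|\phi_{l-1}\|^2-\|\phi_l\|^2=\int\|\pi(g)\phi_{l-1}-\phi_l\|^2\,d\mu_l(g)\ge0 .$$
Suppose $\mathrm{TV}(\mu_l,H\mu_l)\le1/2$. The measure $\nu=\min(\mu_l,H^{-1}\mu_l)$ has mass at least $1/2$, and $\mu_l\ge(\nu+H\nu)/2$. By unitarity and the triangle inequality,
$$\|\pi(g)\phi_{l-1}-\phi_l\|^2+\|\pi(Hg)\phi_{l-1}-\phi_l\|^2\ge\tfrac12\|\pi(H)\phi_l-\phi_l\|^2 .$$
Integrating against $\nu/2$ yields
$$\|\phi_{l-1}\|^2-\|\phi_l\|^2\ge\tfrac18\|\pi(H)\phi_l-\phi_l\|^2. \tag{4}$$

**The case $k=2$.** By Lemma 6, there are unit vectors with
$$\langle\xi_Z,\xi_{Z'}\rangle=e^{-\operatorname{dist}(Z,Z')/K}.$$
The kernel is continuous and invariant, so the action on $\mathcal P_2$ defines $\pi$ on their closed span. We prove an inequality of Nash (1958) type.

Let $H=H_a$. For every $Z$ and $j\ge0$ we have $a^\intercal(H^j\cdot Z)a=e^{j\tau}a^\intercal Za$, so $\operatorname{dist}(Z,H^j\cdot Z)\ge j\tau$. Thus, for every integer $M\ge1$,
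$$\Big\|\frac1M\sum_{j=0}^{M-1}\xi_{H^j\cdot Z}\Big\|^2\le\frac1M\Big(1+2\sum_{j\ge1}e^{-j\tau/K}\Big)\le\frac{3K}{M\tau}.$$
Since $\phi_l$ is an average of vectors $\xi_Z$, the same bound holds for $M^{-1}\sum_{j<M}\pi(H^j)\phi_l$.

Put $r=\|\phi_l\|\in(0,1]$ and $\Delta=\|\pi(H)\phi_l-\phi_l\|$. As $\|\pi(H^j)\phi_l-\phi_l\|\le j\Delta$, we obtain
$$r-M\Delta/2\le\sqrt{3K/(M\tau)} .$$
Choosing $M=\lceil12K/(\tau r^2)\rceil$ gives $\Delta\ge r/M\ge\tau r^3/(13K)$.

Write $E_l=\|\phi_l\|^2$ and $b=\tau^2/(1352K^2)$. At each spread step, (4) now gives $E_{l-1}\ge E_l(1+bE_l^2)$. Since $(1+y)^{-2}\le1-y/2$ on $[0,1]$, this implies
$$E_l^{-2}\ge E_{l-1}^{-2}+b/2 .$$
The other steps do not increase $E_l$, so $\|\phi_n\|\le(2/(bn'))^{1/4}$. Finally,
$$e^{-1/2}\Pr[\kappa(S)\le e^K]\le\langle\xi_I,\phi_n\rangle\le\|\phi_n\|,$$
which proves the first bound.

**The case $k=3$.** Following Furstenberg (1963), use $L^2(\mathbb R^3)$ with
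$$\pi(g)\phi(y)=\phi\big(g^\intercal y/|\det g|^{1/3}\big),\qquad \xi_Z(y)\propto e^{-y^\intercal Zy}.$$
If $\kappa(Z)\le e^K$, the eigenvalues of $Z$ are at most $e^{2K/3}$, and hence
$$\langle\xi_I,\xi_Z\rangle=\det\big((I+Z)/2\big)^{-1/2}\ge e^{-K}.$$

Let $a_1,a_2$ be unit vectors at angle $\pi/4$, spanning a plane $\Pi$. The map $T_j=H_{a_j}^{1/\tau}$ dilates the direction $a_j$ by $e$. On the projective line of $\Pi$, every $T_j$-invariant probability measure is supported on the two fixed points $a_j$ and $a_j^\perp$. So no probability measure is invariant under both maps. By weak compactness, there is an absolute $c_0>0$ such that
$$\max_j\mathrm{TV}(\nu,T_j\nu)\ge c_0$$
for every probability measure $\nu$ on this projective line.

For $\|\phi\|=1$, take $\nu$ to be the image of $|\phi(y)|^2dy$ under the map sending $y$ to the line through its orthogonal projection onto $\Pi$. This map commutes with $T_j$. By Cauchy–Schwarz,
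$$c_0\le\max_j\tfrac12\big\||\pi(T_j)\phi|^2-|\phi|^2\big\|_{L^1}\le\max_j\|\pi(T_j)\phi-\phi\|\le\tau^{-1}\max_j\|\pi(H_{a_j})\phi-\phi\| .$$
By (4), each spread step divides the squared norm by at least $1+c_0^2\tau^2/8$. Hence $\|\phi_n\|\le e^{-c\tau^2n'}$. The second bound follows from $e^{-K}\Pr[\kappa(S)\le e^K]\le\|\phi_n\|$. ∎

## D Proof of Theorem 3

### D.1 The network

The first hidden layer is one neuron $u_0$, with weights $M\omega^\intercal$ and nominal bias $2M$. It is followed by $n$ blocks of two layers,
$$u_j=\sigma\big(c_1\sigma(a_1u_{j-1}+b_1)+c_2\sigma(a_2u_{j-1}+b_2)+b_3\big).$$
The output is $f=u_n$, with the outer $\sigma$ omitted. Each block has its own parameters, with nominal values
$$a_1=a_2=c_1=1,\qquad c_2=\pm\tfrac14,\qquad b_1=b_3=0,\qquad b_2=-Me^{\bar\vartheta_j}.$$

The blocks are grouped into *sweeps*. With $R=4^k$, sweep $k\ge1$ has $5R$ blocks, in which $\bar\vartheta_j$ takes the values $-R-1,-R,\dots,4R-2$ in order.

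The first $k_1+1$ sweeps are *expanding* ($c_2=1/4$), and the remaining $k_2$ are *contracting* ($c_2=-1/4$). Here $k_1$ and $k_2$ are minimal subject to
$$(31/30)^{k_1}\delta/4\ge10,\qquad (29/30)^{k_2}\cdot8\cdot4^{k_1+1}\le1 .$$
Both are $O(\log(1/\delta))$, so the depth is at most $\delta^{-C}$. Finally, $M\ge1/\delta$ is chosen sufficiently large in terms of $\delta$.

### D.2 Logarithmic coordinates

Fix any admissible parameters. For block $j$, put
$$\alpha_j=c_1a_1,\qquad \rho_j=c_2a_2/\alpha_j,\qquad e_j=\alpha_je_{j-1}+c_1b_1+b_3,\qquad e_0=0 .$$
Then $|\log\alpha_j|\le0.01$, $|\rho_j|\in[0.24,0.26]$ and $|e_j|\le2^j$. Define $\vartheta_j$ by $Me^{\vartheta_j}=-b_2/a_2-e_{j-1}$. For large $M$, we have $|\vartheta_j-\bar\vartheta_j|\le0.01$.

Let $\tilde u_j=u_j-e_j$. As long as the first and the outer ReLU of each block are active,
$$\tilde u_j=\alpha_j\big(\tilde u_{j-1}+\rho_j\,\sigma(\tilde u_{j-1}-Me^{\vartheta_j})\big)\ge0.7\,\tilde u_{j-1}.$$
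Since $\tilde u_0/M\in[0.99,3.01]$, induction shows that for large $M$ these ReLUs are indeed active and $1\le u_j\le2\tilde u_j$.

Set $s_j=\log(\tilde u_j/M)$ and $r_j=s_{j-1}-\vartheta_j$. Then
$$s_j=s_{j-1}+\log\alpha_j+\psi_j(r_j),\qquad \psi_j(r)=\log\big(1+\rho_j\,\sigma(1-e^{-r})\big).$$
In particular, $|s_j-s_{j-1}|\le0.32$. We have $\psi_j'(r)=0$ for $r\le0$. For $r>0$, the derivative has the sign of $\rho_j$ and satisfies
$$e^{-r}/6\le|\psi_j'(r)|\le e^{-r}/2. \tag{5}$$

**Lemma 8.** *Sweep $k$ maps $[-4^k,4^k]$ into $[-4^{k+1},4^{k+1}]$. Its slope on this interval lies in $[31/30,4]$ if it is expanding, and in $[1/13,29/30]$ if it is contracting.*

*Proof.* The total displacement is at most $0.32\cdot5R$, which gives the first claim.

The offset $r_j$ starts in $[0.99,2R+1.01]$ and decreases by an amount in $[1/2,3/2]$ at each block. It is therefore negative in the last block, and its last positive value is at most $3/2$. By (5),
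$$\max_j|\psi'_j(r_j)|\ge\frac{e^{-3/2}}6>\frac1{30},\qquad \sum_j|\psi_j'(r_j)|\le\frac1{2(1-e^{-1/2})}<1.28 .$$
The slope is $\prod_j(1+\psi_j'(r_j))$, and all $\psi_j'$ in a sweep have the same sign. The bounds follow from $1+y\le e^y$ and $1-y\ge e^{-2y}$ on $[0,1/2]$. ∎

Initially, the values $s_0(x_i)$ lie in $[-4,4]$ and are at least $\delta/4$ apart. By Lemma 8, they are at least $10$ apart after $k_1$ sweeps. They remain so during sweep $k_1+1$, because each of its blocks has slope at least $1$.

After the last sweep, they lie in an interval of length $1$. So there is $U>0$ such that $U\le\tilde u_n(x_i)\le eU$ for all $i$.

### D.3 Bounding the eigenvalues

The chain rule gives
$$\frac{\partial f}{\partial u_j}=\frac{\tilde u_n}{\tilde u_j}\,\Pi_j,\qquad \Pi_j=\prod_{i>j}\big(1+\psi_i'(r_i)\big)\le4^{k_1+1}.$$
The derivative of $u_j$ with respect to any parameter of its block is $O(\tilde u_j)$. The gradient of $u_0$ with respect to the first layer also has norm $O(\tilde u_0)$. Hence
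$$\lambda_{\max}(\Theta)\le\operatorname{tr}\Theta\le CNn\,16^{k_1+1}U^2. \tag{6}$$

For the lower bound, replace $(a_2,c_2)$ in block $j$ by $(e^ta_2,e^{-t}c_2)$. At $t=0$,
$$\partial_tu_j=-c_2b_2\,\mathbb 1[r_j>0],\qquad\text{whereas}\qquad \tilde u_j\psi_j'(r_j)=c_2a_2Me^{\vartheta_j}\,\mathbb 1[r_j>0].$$
The ratio of the two coefficients does not depend on the input, and it lies in $[0.99,1.01]$ for large $M$. So there is a parameter direction $v_j$, supported in block $j$, with $\|v_j\|\le2$ and
$$\partial_{v_j}f=\tilde u_n\,\Pi_j\,\psi_j'(r_j).$$

Order the inputs by $\omega^\intercal x_i$. Let $j(i)$ be the last block of sweep $k_1+1$ with $r_j(x_i)>0$, so that $r_{j(i)}(x_i)\le3/2$. By the separation,
$$r_{j(i)}(x_p)<0\quad(p<i),\qquad r_{j(i)}(x_p)>10(p-i)\quad(p>i).$$
In particular, the blocks $j(i)$ are distinct.

Let $j_*$ be the last block of this sweep, and define the $N\times N$ matrix $A$ by
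$$\partial_{v_{j(i)}}f(x_p)=\tilde u_n(x_p)\,\Pi_{j_*}(x_p)\,A_{pi}.$$
Partial products of slopes within the sweep lie in $[1,4]$. Thus (5) gives
$$A_{ii}\ge1/30,\qquad A_{pi}=0\quad(p<i),\qquad 0\le A_{pi}\le2e^{-10(p-i)}\quad(p>i).$$
The off-diagonal part has norm below $10^{-3}$, so the smallest singular value of $A$ is at least $1/40$.

The directions $v_{j(i)}$ have disjoint supports, and $\Pi_{j_*}\ge13^{-k_2}$. It follows that
$$\lambda_{\min}(\Theta)\ge\big(U\,13^{-k_2}/80\big)^2 .$$
Together with (6) and $N\le1+2/\delta$, this gives $\kappa(\Theta)\le\delta^{-C}$. ∎

## E Proof of Theorem 4

Constants in this appendix may depend on $m$. Let $w=2d+m+5$. All nominal weights below have absolute value at most $3$, so we may take $\varsigma_l=3w\varepsilon$.

By Gaussian concentration, $\|G^l\|_F\le3w$ for all $l$, except with probability $(2N+2)e^{-2w^2}\le2^{-d-1}$. We condition on this event. The noise matrices remain independent and orthogonally invariant, hence centered, and their norms are at most
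$$\zeta=9w^2\varepsilon .$$
The constant $c$ in the theorem is chosen last, so $\zeta d^{3/2}$ is as small as needed.

### E.1 Addressing the data points

Each hidden layer consists of *address neurons* and *carrier neurons*. The first layer has address neurons with nominal values $u_0=1$ and $u_j=\sigma(2x^{(j)}-1)$, where $x^{(j)}$ is the $j$th coordinate of the input. It also has $m$ carriers, with zero nominal weights and bias $-1$.

There follow $N$ blocks of two layers. In block $i$, put $a=(1,x_i)$. The address neurons have nominal pre-activations
$$\begin{aligned}
\text{first layer:}\quad&p_j:\ 3u_j-1,\qquad q_j:\ 3u_j-2,\qquad r:\ 1-2\|a\|_1+2\textstyle\sum_j(2a_j-1)u_j,\\
\text{second layer:}\quad&u_j':\ p_j-q_j-3r,
\end{aligned}$$
for $0\le j\le d$. Each of them also receives weight $-1$ from every carrier in the preceding layer.

The carriers of the first layer of a block receive the input $-u_0$, and the $m$ carriers of its second layer receive $3r-p_0$. The weights between carriers and the carrier biases, which lie in $[0,1/200]$, are specified in Sections E.2 and E.3. The output layer copies the carriers.

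Say that an input $x$ is *waiting* if its carriers vanish and $\|u-(1,x)\|_\infty\le C_1\zeta\sqrt d$. Every input is waiting after the first layer. For a waiting input:

- The neurons $p_j$ and $q_j$ are active exactly when $(1,x)_j=1$. Hence $p_j-q_j=(1,x)_j+O(\zeta\sqrt d)$, with a constant independent of $C_1$.
- The pre-activation of $r$ is $1-2\|x-x_i\|_1+O(\zeta d^{3/2})$.

So, for a suitable $C_1$, a waiting input $x\ne x_i$ is still waiting after block $i$. The Jacobian of $u\mapsto u'$ then has norm $O(\zeta)\le1$, because the nominal contributions of $p_j$ and $q_j$ cancel.

For $x=x_i$, the address neurons are all inactive after block $i$, and each carrier is within $1/100$ of $1$. All address biases in the blocks are nonpositive. The address neurons therefore stay inactive for as long as the carrier vector is nonzero, and the carriers evolve on their own.

Suppose $\Xi\ge1$ is such that, for every $i$ and at the end of every block from $i$ onward:

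- the carrier vector of $x_i$ is nonzero and has norm at most $e^\Xi$;
- the Jacobian of the output with respect to this vector has singular values in $[e^{-\Xi},e^\Xi]$.

Then every parameter derivative has norm at most $w^{O(1)}e^{2\Xi}$, so $\operatorname{tr}\Theta\le N^2w^{O(1)}e^{4\Xi}$.

The $m$ weights from $r$ to the carriers in block $i$ affect only $x_i$, for which $r\ge1/2$. Their contribution to $\Theta$ is block diagonal, and it gives $\Theta\succeq\frac14e^{-2\Xi}I$. Since $N\le2^d$,
$$\log\kappa(\Theta)\le C(d+\Xi). \tag{7}$$
It remains to bound $\Xi$ with probability at least $1-2^{-d-1}$.

### E.2 Three or more outputs

Let $\chi=C_2\zeta^2d$ for a large constant $C_2$. In every layer of every block, give the $m$ carriers the nominal map
$$y\mapsto(1-\chi)y+\chi\mathbb 1 .$$
Fix an input, and count layers from the end of its own block. Let $E_s$ be the carrier submatrix of the noise in the $s$th of these layers. While the carriers are active,
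$$y_t-\mathbb 1=(1-\chi)^t(y_0-\mathbb 1)+\sum_{s\le t}(1-\chi)^{t-s}E_sy_{s-1}.$$
Stop the sum when $\|y_s-\mathbb 1\|_\infty$ first exceeds $1/2$. For fixed $t$, each coordinate of the stopped sum is a martingale whose squared increment bounds add up to at most $4m\zeta^2/\chi$. By Azuma's inequality, it exceeds $1/4$ in absolute value with probability at most $2e^{-C_2d/(128m)}$. A union bound over inputs, times and coordinates keeps all carriers in $[1/2,3/2]$.

The carrier Jacobians are then products of the matrices $(1-\chi)\big(I+E_s/(1-\chi)\big)$. Over a run of at most $1/\chi$ layers, the product of the second factors is a matrix martingale started at $I$. Until its distance from $I$ exceeds $1/2$, its increments have norm at most $2\zeta$. Applying Azuma's inequality to each entry shows that this distance is exceeded with probability at most $2m^2e^{-C_2d/(32m^2)}$.

For large $C_2$, a union bound shows that the Jacobian of every such run has singular values in $[1/8,2]$, and the total failure probability is at most $2^{-d-1}$. Splitting the layers into runs gives $\Xi=O(1+\chi N)$. By (7),
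$$\log\kappa(\Theta)\le C(d+d^5\varepsilon^2N).$$

### E.3 Two outputs

Here all carrier biases in the blocks are zero. Let $\alpha$ denote the angle of $y\in\mathbb R^2$ from the diagonal $(1,1)$. Put $\beta=0.1$, and let $n_\pm$ be the outer unit normals of the cone $|\alpha|\le\beta$. The map
$$F(y)=y-2\sigma(n_+^\intercal y)\,n_+-2\sigma(n_-^\intercal y)\,n_-$$
folds the cone $|\alpha|\le3\beta$ onto the cone $|\alpha|\le\beta$ by reflections.

The nominal carrier map of a block is $y\mapsto TF(R_\varphi y)$, where:

- $R_\varphi$ is the rotation by an angle $\varphi$ that is uniform on $[-3\beta/2,3\beta/2]$;
- $T$ has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $e^{t_1}$ and $e^{t_2}$;
- $(t_1,t_2)\in\{\pm C_3\zeta\}^2$ is random, with a law chosen below.

All these choices are independent, both within and across blocks. The four carriers in the first layer of the block have pre-activations $R_\varphi y$ and $n_\pm^\intercal R_\varphi y$. The second layer applies the matrix $T\,[\,I,\,-2n_+,\,-2n_-]$.

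**One block.** Suppose the incoming angle satisfies $|\alpha|\le9\beta/8$, as it does right after the input's own block. Then $|\alpha+\varphi|<3\beta$. Even with noise, the first two carriers are active. At most one of the other two is active, because
$$(n_++n_-)^\intercal R_\varphi y\le-0.19\,\|y\| .$$
The outgoing vector $y'$ and the Jacobian $A$ of the block therefore satisfy
$$y'=Ay=TF(R_\varphi y)+O(\zeta\|y\|),\qquad A=TQ+O(\zeta),$$
where $Q$ is orthogonal and the implied constants are absolute. For small $\zeta$, the outgoing angle is again at most $9\beta/8$ in absolute value.

Define the radial and transverse log gains
$$X=\log\big(\|y'\|/\|y\|\big),\qquad Y=\log|\det A|-X .$$
Let $\alpha'$ be the angle of $Qy$, so that $|\alpha'|\le2\beta$. Up to errors $O(\zeta+C_3^2\zeta^2)$,
$$X=t_1\cos^2\alpha'+t_2\sin^2\alpha',\qquad Y=t_1\sin^2\alpha'+t_2\cos^2\alpha' .$$
Choose $C_3$ large and then $\zeta$ small. Then $X$ and $Y$ are $O(\zeta)$ and always have the signs of $t_1$ and $t_2$, respectively.

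**Removing the drift.** Consider a reference trajectory that starts at angle $0$ before block $1$ and follows the noisy carrier maps. We choose the laws of $(t_1,t_2)$ block by block so that $\mathbb E(X_j,Y_j)=0$ along this trajectory for every $j$. This is possible because the four values of $(t_1,t_2)$ give mean vectors in the four open quadrants, and the convex hull of four such vectors contains $0$. The resulting laws are deterministic, so the scheme is independent of the noise.

**Concentration.** By orthogonal invariance, the law of the carrier noise is unchanged under right multiplication by $R_\varphi$. Hence, given $\alpha$ and $\varphi$, the joint law of $X$, $Y$ and the outgoing angle depends only on $\alpha+\varphi$. For two admissible values of $\alpha$, the laws of $\alpha+\varphi$ are within TV distance
$$\frac{9\beta/4}{3\beta}=\frac34 .$$
So each block contracts the TV distance between laws of the angle by a factor $3/4$.

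Let $\mathcal F_k$ be generated by the layers up to the end of block $k$. Comparing the trajectory of $x_i$ with the reference trajectory gives
$$\big|\mathbb E[X_j\mid\mathcal F_k]\big|+\big|\mathbb E[Y_j\mid\mathcal F_k]\big|\le C\zeta\,(3/4)^{j-k},\qquad i\le k<j .$$
Consider the sum of the $X_j$, or of the $Y_j$, over an interval of blocks after block $i$. By this estimate, its Doob martingale starts at $O(\zeta)$ and has increments $O(\zeta)$. Apply Azuma's inequality and a union bound over the at most $N^3\le8^d$ choices of input and interval. With probability at least $1-2^{-d-1}$, all these sums are bounded in absolute value by
$$\Xi_0=C\zeta\sqrt{Nd}.$$

Finally, use orthonormal frames whose first vectors are parallel to the carrier vectors. Since $y'=Ay$, each block Jacobian is upper triangular in these frames. Its diagonal is $(e^{X_j},\pm e^{Y_j})$, and its off-diagonal entry has absolute value at most $2$.

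A product of consecutive block Jacobians thus has norm $O(Ne^{2\Xi_0})$ and determinant of absolute value at least $e^{-2\Xi_0}$. The carrier norms are $O(e^{\Xi_0})$. Hence $\Xi=O(d+\Xi_0)$, and (7) gives
$$\log\kappa(\Theta)\le C\big(d+d^{5/2}\varepsilon\sqrt N\big). \qquad ∎$$
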